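# The price of total error: optimal rates for error feedback with absolute compressors

Claude

*Autonomous unpublished manuscript*

## Abstract

Sahu et al. bound the effect of gradient compression through the *total error*. They analyze error-feedback SGD with *absolute compressors*, a class that contains the hard-threshold sparsifier. We determine how far their rates can be improved when the workers are left unchanged and the server may run any deterministic optimizer. For smooth convex losses, the optimal compression term after $T$ iterations is $\Theta(T^{-4/5})$, against the known $T^{-2/3}$. For strongly convex losses, the known term can be reduced by the square root of the condition number and no further. For non-convex losses, the known $T^{-2/3}$ is optimal. Our upper bounds need only a bound on the total error. Our lower bounds hold for the hard-threshold sparsifier itself, up to a constant in the convex case and a factor $T^{o(1)}$ in the non-convex case.

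## 1 Introduction

Workers in distributed training often compress their gradients to save bandwidth. With error feedback (EF), a worker stores what it did not send and adds it to its next gradient. Sahu et al. [1] proposed to judge a compressor by its total error, the sum of the squared norms of these residuals. This led them to the hard-threshold sparsifier, and more generally to compressors whose error is bounded by a constant $\kappa$.

Each of their rates consists of an uncompressed rate plus a *compression term*. This term determines how large a threshold one can afford. Their theory concerns SGD, whereas their experiments also feed the compressed gradients to Nesterov momentum and to ADAM. We therefore ask: *given these workers, how small can any optimizer make the compression term?*

Table 1 gives the answer.

| Loss | EF-SGD [1, 2] | Optimal for absolute compressors | Optimal for hard-threshold |
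|---|---|---|---|
| Convex | $(L\kappa^2R^4/T^2)^{1/3}$ | $(L\kappa^4R^6/T^4)^{1/5}$ | the same |
| Strongly convex | $Q\kappa^2/(\mu T^2)$, up to logarithms | $\sqrt Q\,\kappa^2/(\mu T^2)$ | see Remark 2 |
| Non-convex | $(LP_0\kappa/T)^{2/3}$ | $(LP_0\kappa/T)^{2/3}$ | the same, up to $T^{o(1)}$ |

*Table 1: Compression terms. Here $R$ is the initial distance, $P_0$ the initial suboptimality, and $Q=L/\mu$.*

An informal calculation explains the exponent $4/5$. A server that holds its iterate for $T/N$ iterations learns the gradient to within about $\kappa N/T$. If it treats these errors as arbitrary, $N$ accelerated steps give $LR^2/N^2+\kappa RN/T$, which is again $T^{-2/3}$ at best. However, consecutive errors cancel, and this reduces the second term to $\kappa R\sqrt N/T$. Conversely, there are convex functions that require $N$ sequential discoveries and whose gradients never exceed $G\approx LR/N^{3/2}$. A compressor can delay each discovery by $\kappa/G$ iterations. Both calculations give $N\approx(LRT/\kappa)^{2/5}$.

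Our contributions are as follows.

*(i)* **Hard-threshold delays every server (§4).** Hard-threshold transmits exact values, and the server can influence when it does so. We show that it nevertheless delays progress as much as a worst-case compressor with $\kappa^2=d\lambda^2$, provided the gradients are uniformly small. We also construct a non-convex hard function with such gradients.

*(ii)* **Optimal rates (§5).** We prove the lower bounds in Table 1 and give a server that attains the two convex rates. It works with any compressor whose total error is at most $T\kappa^2$. We also show that plain EF-SGD cannot attain the convex rate.

## 2 Related work

**Error feedback** originates in [3]; see [4] for its analysis with contractive compressors. Berg Thomsen et al. [5] give tight analyses of two specific algorithms, EF and EF21.

**Absolute compressors** were analyzed with EF in [1]. Danilova and Gorbunov [2] extend the analysis to arbitrary sampling and variance reduction, with the same convex compression terms. These are the best bounds we know of for the workers considered here. Fatkhullin et al. [6] also use absolute compressors, but change what the workers compress.

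**Acceleration.** Gao et al. [7] analyze accelerated methods through accumulated errors weighted by the step sizes, and cover absolute compressors among their applications. Our Lemma 5 is a variant of their Theorem 4.2 for unweighted errors. Spending several rounds on one iterate appears in [8, 9], and restarted stochastic acceleration in [10]. Our server combines these ideas with a filter that makes a total-error bound sufficient.

**Lower bounds.** We use resisting oracles [11], smoothed maxima of affine functions [12, 13], and zero-chains [14, 15]. The idea of a compressor that withholds the next coordinate of a chain is due to [8, 9], who design unbiased and contractive compressors for this purpose. Lemma 1 adapts it to absolute compressors. Lemma 2 needs a different argument, because its compressor is prescribed and known to the server. One step uses an extreme-point argument from discrepancy theory [16].

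## 3 Background on error feedback

We minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$, starting from $x_0=0$ and $e_{i,0}=0$. At iteration $t=0,\dots,T-1$, worker $i$ computes

$$
g_{i,t}=\nabla f_i(x_t)+\xi_{i,t},\qquad \Delta_{i,t}=\mathcal C(e_{i,t}+g_{i,t}),\qquad e_{i,t+1}=e_{i,t}+g_{i,t}-\Delta_{i,t},\tag{1}
$$

and sends $\Delta_{i,t}$. A bar denotes an average over workers.

**Definition 1.** A *server* is any deterministic rule that chooses $x_{t+1}$ from all the individual messages received so far. It may know $T$ and all problem constants. Its output is $x_T$.

**Definition 2** [1]. A compressor is *$\kappa$-absolute* if $\mathbb E\|p-\mathcal C(p)\|^2\le\kappa^2$ for all $p$. The *hard-threshold sparsifier* keeps the entries of magnitude at least $\lambda$ and zeroes the others. It is $\kappa$-absolute for $\kappa=\lambda\sqrt d$.

Every $\kappa$-absolute compressor satisfies the total-error bound

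$$
\sum_{t=1}^T\mathbb E\|\bar e_t\|^2\le T\kappa^2.\tag{2}
$$

**Remark 1.** The server $x_{t+1}=x_t-\gamma\bar\Delta_t$ gives the constant-step EF-SGD of [1]. Momentum and ADAM applied to $\bar\Delta_t$ are also servers. The workers must be fixed for our question to make sense, since sending $\mathcal C(Mp)/M$ would divide $\kappa$ by $M$.

### 3.1 Assumptions

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, and $f^\star=\inf f$ is finite.

**Assumption 2 (Bounded noise).** Given the past, the $\xi_{i,t}$ are independent across workers, have mean zero, and have second moment at most $\sigma^2$.

In the convex case, $f$ has a minimizer with $\|x^\star\|\le R$. In the $\mu$-strongly convex and non-convex cases, $f(0)-f^\star\le P_0$.

**Theorem 1** [1]. *With a $\kappa$-absolute compressor and $\gamma\le1/(2L)$, EF-SGD satisfies*

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{4P_0}{\gamma T}+\frac{2\gamma L\sigma^2}{n}+2\gamma^2L^2\kappa^2 .
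$$

The statement in [1] also assumes bounded heterogeneity, whose constants drop out under Assumption 2. Tuning $\gamma$ gives the non-convex term in Table 1.

## 4 An oracle complexity perspective on compression

**Definition 3.** A differentiable $\Phi:\mathbb R^N\to\mathbb R$ is a *zero-chain* if $u_j=\dots=u_N=0$ implies $\partial_i\Phi(u)=0$ for all $i>j$.

We embed a chain as $\Phi(V^\top x)$, where $V$ has columns $v_1,\dots,v_N$. The chain *stalls* a server if $\langle v_N,x_t\rangle=0$ for all $t\le T$. Gradients are exact throughout this section.

### 4.1 An absolute compressor can delay every link

**Lemma 1.** *Let $\Phi$ be a zero-chain with $\|\nabla\Phi\|_\infty\le G$. Let $\mu\ge0$, $d\ge T+N+1$, and $N\ge1+\min\{T,GT/\kappa\}$. For every server, there are orthonormal $v_1,\dots,v_N$ and a deterministic $\kappa$-absolute compressor such that the losses $f_i(x)=\Phi(V^\top x)+\frac\mu2\|x\|^2$ stall it.*

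This compressor depends on $V$. Hard-threshold does not, and it has a weakness.

**Remark 2 (Flushing).** Suppose every entry of every $\nabla f_i(z)$ has magnitude at least $2\lambda$. Under hard-threshold, querying $z$ empties all residuals. The queries $z,x,z,z$ then reveal $\nabla f_i(x)$ exactly: add the second and third messages and subtract the fourth.

If the $f_i$ are $\mu$-strongly convex, then $\partial_jf_i$ grows at rate at least $\mu$ along coordinate $j$. A uniform point of $[-M,M]^d$ is therefore such a $z$ with probability at least $1-2nd\lambda/(\mu M)$. For this reason we make no claim about hard-threshold in the strongly convex case.

### 4.2 Hard-threshold is as slow when gradients are small

**Lemma 2.** *Let $\Phi$ be a zero-chain with $\partial_j\Phi\le0$ for all $j$ and $\|\nabla\Phi\|_1\le G$ everywhere. Let $d\ge20(T+N+1)$, $\kappa=\lambda\sqrt d$, $\omega=2G/\sqrt d$, and*

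$$
N\ge\min\{T+1,\ 48GT/\kappa+3\}.\tag{3}
$$

*For every server, there are orthogonal $v_1,\dots,v_N$ with norms in $[\frac13,1]$ such that two hard-threshold workers with losses*

$$
f_1(x)=2\Phi(V^\top x)+3\omega\langle\mathbf 1,x\rangle,\qquad f_2(x)=-3\omega\langle\mathbf 1,x\rangle
$$

*stall it. Moreover, $\|\nabla f_i-\nabla f\|\le7G$ everywhere.*

The proof places each new direction on coordinates that are not about to be sent. The linear terms cancel in $f$, but they keep the residuals moving, so the server cannot hold them just below the threshold. Every three discoveries then cost at least $d/2$ transmissions, and small gradients produce few transmissions.

### 4.3 A non-convex chain with small gradients

The standard non-convex chain [14] has gradients of $\ell_1$ norm of order $N$, which is too large for Lemma 2. We replace it with a recursive construction.

**Lemma 3.** *For every $N\ge2$, there are $\Lambda=e^{O(\sqrt{\log N})}$ and a $\Lambda$-smooth zero-chain $F$ on $\mathbb R^N$ such that*

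$$
\partial_jF\le0\ \text{ for all } j,\qquad \|\nabla F\|_1\le\Lambda,\qquad F(0)-\inf F\le\Lambda N,
$$

*and $\|\nabla F(u)\|\ge1$ whenever $u_N=0$.*

## 5 Absolute compressors and their optimal rates

Our lower bounds hold for all $T\ge1$, all $d\ge40(T+1)$, and all positive problem constants. They use exact gradients and concern two settings:

- **(A)** Any number of identical workers use a $\kappa$-absolute compressor chosen with the instance.
- **(H)** Any even number of workers use hard-threshold with $\lambda=\kappa/\sqrt d$.

### 5.1 Convex convergence

Let $Y_t=\sum_{s<t}\bar\Delta_s$, which the server knows.

> **Algorithm 1** (parameters $N,m,\eta$). Set $w_0=z_0=0$, $\hat S_0=0$, and $m'=\lceil m/2\rceil$. For $k=1,\dots,N$:
>
> 1. Query $y_k=\frac{k-1}{k+1}w_{k-1}+\frac2{k+1}z_{k-1}$ for $m$ consecutive iterations, the last being $\tau_k-1$.
> 2. Set $\hat S_k=\frac1{m'}\sum_{j=0}^{m'-1}(2Y_{\tau_k-j}-Y_{\tau_k-2j})$ and $h_k=(\hat S_k-\hat S_{k-1})/m$.
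> 3. Set $w_k=y_k-\eta h_k$ and $z_k=z_{k-1}-\frac{\eta k}{8}h_k$.
>
> Output $w_N$. A *restart* runs the loop again from $w_0=z_0\leftarrow w_N$ and $\hat S_0\leftarrow\hat S_N$.

**Theorem 2 (Upper bounds).** *Let Assumptions 1 and 2 and the bound (2) hold.*

*(i) For convex $f$, Algorithm 1 with suitable parameters satisfies*

$$
\mathbb Ef(x_T)-f^\star\lesssim\frac{LR^2}{T^2}+\frac{\sigma R}{\sqrt{nT}}+\Big(\frac{L\kappa^4R^6}{T^4}\Big)^{1/5}.
$$

*(ii) For $\mu$-strongly convex $f$, Algorithm 1 with restarts satisfies, for a universal $c>0$,*

$$
\mathbb Ef(x_T)-f^\star\lesssim P_0e^{-cT/\sqrt Q}+\frac{\sigma^2}{\mu nT}+\frac{\sqrt Q\,\kappa^2}{\mu T^2}.
$$

**Theorem 3 (Convex lower bounds).** *Fix any server.*

*(i) In each of (A) and (H), there are $L$-smooth convex losses with*

$$
\min_{t\le T}f(x_t)-f^\star\gtrsim\frac{LR^2}{T^2}+\min\Big\{LR^2,\Big(\frac{L\kappa^4R^6}{T^4}\Big)^{1/5}\Big\}.
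$$

*(ii) In (A), if $Q\ge64$, there are $L$-smooth, $\mu$-strongly convex losses with*

$$
\min_{t\le T}f(x_t)-f^\star\gtrsim\min\Big\{P_0,\frac{\sqrt Q\,\kappa^2}{\mu T^2}\Big\}.
$$

**Remark 3.** The terms of Theorem 2 without $\kappa$ are those of uncompressed accelerated SGD [10]. With the other constants fixed, the convex bound of [1] reaches linear speedup after order $n^3$ iterations. Theorem 2 needs order $n^{5/3}$. For fixed $n$, the largest $\kappa$ that preserves the rate $\sigma R/\sqrt{nT}$ grows from order $T^{1/4}$ to order $T^{3/8}$. By Theorem 3, neither new exponent can be improved.

A better analysis of EF-SGD could not give Theorem 2(i).

**Proposition 1.** *For every $\gamma\le1/(2L)$, there are a convex instance with $n=d=1$ and $\sigma=0$, and a $\kappa$-absolute compressor, for which the average $\bar x$ of the EF-SGD iterates $x_0,\dots,x_T$ satisfies*

$$
f(\bar x)-f^\star\gtrsim\min\{LR^2,(L\kappa^2R^4/T^2)^{1/3}\}.
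$$

### 5.2 Non-convex convergence

**Theorem 4 (Non-convex lower bounds).** *Fix any server. In (A), there are $L$-smooth losses with*

$$
\min_{t\le T}\|\nabla f(x_t)\|^2\gtrsim\frac{LP_0}{T}+\min\Big\{LP_0,\Big(\frac{LP_0\kappa}{T}\Big)^{2/3}\Big\}.
$$

*In (H), the same holds with the right side multiplied by $e^{-O(\sqrt{\log(T+1)})}$.*

**Remark 4.** Thus no server, including momentum and ADAM, improves the exponent $2/3$ that Theorem 1 gives for hard-threshold. The instances in (H) are only slightly heterogeneous: the bound $7G$ of Lemma 2 tends to zero as $T\to\infty$ with $\kappa$ fixed.

## 6 Conclusion

For fixed EF workers, the non-convex guarantee of Sahu et al. is optimal. Both of their convex guarantees can be improved, and we determined by how much. Our rates, like theirs, count iterations at a given error level rather than bits, and our lower bounds concern deterministic servers in high dimension. We leave open the case of randomized servers, hard-threshold with identical workers, and the removal of the $T^{o(1)}$ factor in Theorem 4.

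## A Notations

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $x[i]$ for an entry of $x\in\mathbb R^d$, $\mathbf 1$ for the all-ones vector, and $[d]=\{1,\dots,d\}$. The symbols $\lesssim$, $\gtrsim$ and $O$ hide universal constants. A coordinate *fires* when hard-threshold transmits it.

## B Convergence analysis

### B.1 Overview of results

Section B.2 proves the lemmas of §4. Section B.3 derives the non-convex lower bounds. Section B.4 proves the convex results.

### B.2 Technical results

**Proof of Lemma 1.** Let $J(p)$ be the least $J\in\{0,\dots,N\}$ with $\sum_{i>J}\langle p,v_i\rangle^2\le\kappa^2$. The map

$$
\mathcal C(p)=p-\sum_{i>J(p)}\langle p,v_i\rangle v_i
$$

is $\kappa$-absolute. Put $m=\lfloor\kappa/G\rfloor+1$, and let phase $j$ consist of the iterations $(j-1)m\le t<jm$. Iteration $T$ lies in phase $\lfloor T/m\rfloor+1\le N$.

We choose the columns in order, keeping $v_j,\dots,v_N$ orthogonal to all queries up to the end of phase $j$. By the zero-chain property, the residual at the start of phase $j$ then lies in the span of $v_1,\dots,v_{j-1}$. At the $k$-th iteration of the phase, the compressor's input $p$ has no component along $v_{j+1},\dots,v_N$, and $|\langle p,v_j\rangle|\le kG$.

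For $k<m$ this is at most $\kappa$, so $J(p)\le j-1$. By induction on $k$, neither the message nor the coefficients of the residual depend on the choice of $v_j,\dots,v_N$. Hence all $m$ queries of phase $j$ are determined before $v_j$ is chosen. Choose a unit vector $v_j$ orthogonal to them, to the earlier queries, and to the earlier columns. After reaching iteration $T$, choose the remaining columns in the same way. The bound on $d$ makes each choice possible. ∎

**Proof of Lemma 2.** Extend the server by $x_t=x_T$ for $t>T$, so that every run has at most $T+1$ distinct queries. Worker 2's messages do not depend on $V$ or on the queries. We therefore follow only worker 1 and drop its index.

We will take $v_j=y_j/\sqrt d$ with $y_j\in[-1,1]^d$. Every entry of $\nabla f_1$ then lies in $[2\omega,4\omega]$, and every residual entry lies in $[0,\lambda)$. Each firing removes at least $\lambda$. So during iterations $0,\dots,T-1$,

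$$
\text{each coordinate fires at most }4\omega T/\lambda=8GT/\kappa\text{ times.}\tag{4}
$$

We build consecutive phases, keeping $v_j,\dots,v_N$ orthogonal to all queries up to the end of phase $j$. By the zero-chain property, the run before phase $j$ does not involve $v_j,\dots,v_N$.

*Step 1: hiding one direction.* Suppose phase $j$ starts at iteration $s$. Consider the trial run with $v_j=\dots=v_N=0$. Let $x_t$ and $g_t$ be its queries and gradients, and let $c_t=\frac2{\sqrt d}|\partial_j\Phi(V^\top x_t)|$ in that run. The $\ell_1$ bound gives $g_t[i]\pm c_t\in[2\omega,4\omega]$. Define

$$
B_t=e_s+\sum_{r=s}^tg_r,\qquad A_t=\sum_{r=s}^tc_r,\qquad \tau_i=\min\{t\ge s:B_t[i]+A_t\ge\lambda\}.
$$

Call a pair $(U,t')$ *admissible* if $t'\ge s$, $U\subseteq[d]$, $|U|\ge d/6$, and $\tau_i\ge t'$ for all $i\in U$.

Given such a pair, suppose $y_j$ is supported on $U$ and $v_j,\dots,v_N$ are orthogonal to the trial queries $x_0,\dots,x_{t'}$. We claim that the real run has these same queries, and has gradient $g_t-c_ty_j$ for $s\le t\le t'$.

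If the queries agree up to time $t$, the gradient formula follows from the zero-chain property and $\partial_j\Phi\le0$. Coordinates outside $U$ then behave identically in both runs. If $t<t'$, a coordinate in $U$ fires in neither run, because its accumulated value is at most $B_t[i]+A_t<\lambda$. So the messages agree, and so does the next query. This proves the claim, and we may end phase $j$ at $t'$.

*Step 2: choosing the direction.* Consider the vectors in $[-1,1]^d$ that are supported on $U$ and orthogonal to $x_0,\dots,x_{t'}$, to $v_1,\dots,v_{j-1}$, and to $\mathbf 1$. Let $y_j$ be an extreme point of this nonempty polytope.

There are at most $T+N+1\le d/20$ orthogonality constraints. Hence at most $d/20$ entries in $U$ differ from $\pm1$, and $\|y_j\|^2\ge d/6-d/20\ge d/9$. This gives $\|v_j\|\in[\frac13,1]$. Since the entries sum to zero, at least $|U|/2-d/20$ of them equal $1$.

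*Step 3: three phases force $d/2$ firings.* We group the phases into rounds of three.

In the first phase of a round, let $I$ consist of the $\lceil d/2\rceil$ coordinates with the smallest $\tau_i$. Use the admissible pair $U=[d]\setminus I$ and $t'=\max_{i\in I}\tau_i$. Put $A=A_{t'}$ and $U'=\{i:y_j[i]=1\}$. Then $|U'|\ge(d-1)/4-d/20\ge d/6$. After iteration $t'$, two facts hold:

- Each $i\in I$ has either fired in this phase or has residual $B_{t'}[i]\ge\lambda-A$. This is because $y_j[i]=0$, $\tau_i\le t'$, and $B_t[i]+A_t$ is increasing.
- Each $i\in U'$ has residual at most $B_{t'}[i]-A<\lambda+4\omega-2A$. This is because $\tau_i\ge t'$ implies $B_{t'}[i]+A<\lambda+4\omega$.

The second phase has support $U'$ and length $q=\max\{1,\lfloor A/(2\omega)\rfloor\}$. For $q=1$ this is clearly admissible. Otherwise, in the new trial run, the quantity defining $\tau_i$ after $q-1$ iterations is less than

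$$
\lambda+4\omega-2A+4\omega(q-1)\le\lambda
$$

for every $i\in U'$. So the choice is again admissible. The third phase has support $[d]$ and length one.

The last two phases add at least $2\omega(q+1)>A$ to every coordinate. Therefore every $i\in I$ fires during the round.

*Step 4: counting.* By (4), at most $16GT/\kappa$ rounds end before iteration $T$. A phase that starts at or before iteration $T$ therefore has index at most $48GT/\kappa+3$. Its index is also at most $T+1$. By (3), we reach iteration $T$ without running out of columns.

Choose any remaining columns as in Step 2, with $U=[d]$ and orthogonal to all queries. Then $v_N$ is orthogonal to $x_0,\dots,x_T$. Finally, $\|\nabla f_i-\nabla f\|\le G+3\omega\sqrt d=7G$. ∎

**Proof of Lemma 3.** Call a $C^2$ zero-chain $F$ on $\mathbb R^p$ *$(D,G,H)$-good* if

$$
\partial_iF\le0\ \text{ for all }i,\qquad |F|\le D,\qquad\|\nabla F\|_1\le G,\qquad\|\nabla^2F\|\le H,
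$$

and $|u_p|\le1$ implies $\min_i\partial_iF(u)\le-1$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. Put $c_0=1+2\|\psi'\|_\infty$. The function $s\mapsto-\int_0^s\psi$ is $(2,1,c_0)$-good.

*The recursion.* Let $F$ be $(D,G,H)$-good with $D\ge2$ and $G\ge1$. For $u=(u^1,\dots,u^b)\in\mathbb R^{bp}$, let $s_j$ be the last entry of $u^j$, and set

$$
\alpha_j=\psi(s_j/D),\qquad\pi_j=\alpha_j\prod_{i<j}(1-\alpha_i),\qquad\rho(s)=c_0\int_0^s\psi\Big(\frac r{2D}\Big)\big(1-\psi(2r)\big)\,dr.
$$

We claim that

$$
F^+(u)=\sum_{j=1}^b\pi_jF(u^j)-\sum_{j=1}^b\rho(s_j)
$$

is $(5c_0bD,\ G+2c_0b,\ H+O(bG))$-good.

The vector $\pi$ is multilinear in $\alpha\in[0,1]^b$ and satisfies $\|\pi\|_1\le1$. Its first and second partial derivatives in $\alpha$ therefore have $\ell_1$ norms at most $2$ and $4$. Since $|\rho|\le4c_0D$, we have $|F^+|\le5c_0bD$.

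The gradient of $F^+$ in block $j$ is $\pi_j\nabla F(u^j)$, with the following number added to its last entry:

$$
\beta_j=\sum_i\frac{\partial\pi_i}{\partial s_j}F(u^i)-\rho'(s_j).
$$

The sum has magnitude at most $c_0-1$ and vanishes unless $D\le|s_j|\le2D$. Also $0\le\rho'\le c_0$, $\rho'(0)=0$, and $\rho'(s)=c_0$ for $1\le|s|\le2D$. Hence

$$
\beta_j\in[-2c_0,0],\qquad\beta_j=0\ \text{ if }s_j=0,\qquad\beta_j\le-1\ \text{ if }1\le|s_j|\le2D.
$$

This gives the sign condition and the $\ell_1$ bound.

Suppose $u$ vanishes from some position in block $j$ onward. Then $\beta_i=0$ for $i\ge j$. Also $\alpha_j=1$, so $\pi_i=0$ for $i>j$. Thus $F^+$ inherits the zero-chain property from $F$.

Suppose $|s_b|\le1$, and let $j$ be the first index with $|s_j|\le2D$. If $|s_j|\ge1$, the derivative in $s_j$ is at most $\beta_j\le-1$. Otherwise $\pi_j=1$, and the goodness of $F$ gives a derivative at most $-1$ in block $j$.

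The Hessian has four parts:

- The block-diagonal part $\pi_j\nabla^2F(u^j)$ has norm at most $H$.
- The cross terms have norm at most $2G\sum_j\|\nabla\pi_j\|=O(bG)$.
- The part $\sum_jF(u^j)\nabla^2\pi_j$ is a $b\times b$ matrix with entries $O(1)$, so it has norm $O(b)$.
- The diagonal part from $\rho''$ has norm $O(1)$.

This proves the claim.

*Parameters.* Apply the recursion $k=\lceil\sqrt{\log_2N}\rceil$ times with $b=\lceil N^{1/k}\rceil\le2^{k+1}$. The resulting dimension satisfies $N\le b^k\le2^kN$. The parameters are $D=2(5c_0b)^k$, $G=O(bk)$, and $H=O(b^2k^2)$. So $2D/N$, $G$ and $H$ are all $e^{O(k)}$.

Finally, fix all coordinates after the $N$-th at zero. If $u_N=0$, some partial derivative is at most $-1$, and its index is at most $N$ by the zero-chain property. ∎

### B.3 Non-convex convergence analysis

All our instances have $N\le T+1$, so $d\ge40(T+1)$ suffices for Lemmas 1 and 2. Condition (3) implies the condition on $N$ in Lemma 1. Duplicating the two workers extends Lemma 2 to every even $n$.

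**Proof of Theorem 4.** In (H), take $F$ and $\Lambda$ from Lemma 3. In (A), take $\Lambda=152$ and the chain of [14], with the constants of [15, Lemma 2]. This is a $152$-smooth zero-chain with $\|\nabla F\|_\infty\le23$ and $F(0)-\inf F\le12N$, and it has $\|\nabla F(u)\|\ge1$ whenever $u_N=0$. Set

$$
\theta=\max\Big\{1,\frac{T\sqrt{LP_0}}\kappa\Big\},\qquad N=\min\{T+1,\lceil16\theta^{2/3}\rceil\},\qquad\ell^2=\frac{2P_0}{LN},
$$

and let $\Phi(u)=\frac{L\ell^2}{2\Lambda}F(u/\ell)$. Then $\Phi$ is $L/2$-smooth, $\Phi(0)-\inf\Phi\le P_0$, and we may take $G=L\ell/2$. Either $N=T+1$, or

$$
48GT/\kappa+3\le34\theta/\sqrt N+3\le N.
$$

So (3) holds. Apply Lemma 1 with $\mu=0$, or Lemma 2. The losses are $L$-smooth, and the columns are orthogonal with norms at least $1/3$. Hence, for all $t\le T$,

$$
\|\nabla f(x_t)\|^2\ge\frac19\Big(\frac{L\ell}{2\Lambda}\Big)^2=\frac{LP_0}{18\Lambda^2N}.
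$$

The theorem follows from $N\le\min\{2T,17\theta^{2/3}\}$. ∎

### B.4 Convex convergence analysis

#### B.4.1 Lower bounds

**Proof of Theorem 3.** Let $u^\star_j=2N-j$, so that $\|u^\star\|\le2N^{3/2}$. Define

$$
F(u)=\max\big\{\langle p,u^\star-u\rangle-\tfrac12\|p\|^2:\ p\ge0,\ \|p\|_1\le1\big\}.
$$

The maximizer is a Euclidean projection, of the form $p_i=(u_i^\star-u_i-\nu)_+$ for some $\nu\ge0$, and $\nabla F=-p$. So $F$ is convex and $1$-smooth, with $\partial_jF\le0$ and $\|\nabla F\|_1\le1$.

If $u_j=\dots=u_N=0$, then $p_j\le1$ gives $u_j^\star-\nu\le1$, and so $p_i=0$ for $i>j$. Thus $F$ is a zero-chain. Also $F\ge0=F(u^\star)$ and $F(0)\le2N$. Taking $p$ to be the last basis vector shows that $F(u)\ge N/2$ when $u_N=0$.

We use $\Phi(u)=\frac{L\ell^2}2F(u/\ell)$, which is $L/2$-smooth with $G=L\ell/2$. If it stalls the server, then $f(x_t)\ge L\ell^2N/4$ for all $t\le T$.

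*(i)* Set

$$
\theta=\max\{1,LRT/\kappa\},\qquad N=\min\{T+1,\lceil4\theta^{2/5}\rceil\},\qquad \ell=\frac{R}{6N^{3/2}}.
$$

Either $N=T+1$, or $48GT/\kappa+3\le4\theta/N^{3/2}+3\le N$. So (3) holds, and Lemma 1 with $\mu=0$, or Lemma 2, applies.

The point $x^\star=\ell\sum_ju_j^\star v_j/\|v_j\|^2$ has $f(x^\star)=0$ and norm at most $3\ell\|u^\star\|\le R$. Hence $f(x_t)-f^\star\ge LR^2/(144N^2)$. The claim follows from $N\le\min\{2T,5\theta^{2/5}\}$.

*(ii)* Set $N=\min\{T+1,\lfloor\sqrt Q/4\rfloor\}\ge2$. If $N=T+1$, Lemma 1 applies for every $\ell$. Otherwise it applies for $\ell\le N\kappa/(LT)$, since then $GT/\kappa\le N/2\le N-1$. Take the largest such $\ell$ with $L\ell^2N\le P_0$.

The loss is $L$-smooth and $\mu$-strongly convex, and $f(0)-f^\star\le L\ell^2N\le P_0$. Moreover,

$$
f^\star\le f(\ell Vu^\star)\le2\mu\ell^2N^3\le L\ell^2N/8.
$$

So $f(x_t)-f^\star\ge L\ell^2N/8$. This equals $P_0/8$ if $N=T+1$. Otherwise it equals $\frac18\min\{P_0,N^3\kappa^2/(LT^2)\}$, where $N\ge\sqrt Q/8$. ∎

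#### B.4.2 The optimal server

Let $S_t=\sum_{s<t}\bar g_s$. By (1), $Y_t=S_t-\bar e_t$.

**Lemma 4.** *Each block of Algorithm 1 satisfies*

$$
\mathbb E\|\hat S_k-S_{\tau_k}\|^2\le\frac{36}m\sum_{\tau_k-m<t\le\tau_k}\mathbb E\|\bar e_t\|^2+\frac{2m\sigma^2}n .
$$

**Proof.** Write $\tau=\tau_k$, and note that $2j<m$ for $j<m'$. The query is constant in the block, so the true gradient cancels in $2S_{\tau-j}-S_{\tau-2j}-S_\tau$. What remains is a signed sum of $2j$ martingale differences $\bar\xi_t$, with second moment at most $m\sigma^2/n$. By convexity, the average over $j$ obeys the same bound.

By Cauchy–Schwarz, the residuals contribute

$$
\Big\|\frac1{m'}\sum_{j<m'}(2\bar e_{\tau-j}-\bar e_{\tau-2j})\Big\|^2\le\frac9{m'}\sum_{\tau-m<t\le\tau}\|\bar e_t\|^2.
$$

Combine the two parts using $m'\ge m/2$ and $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. ∎

Let $\tau_0$ be the iteration at which the loop starts. Put $r_k=(\hat S_k-S_{\tau_k})/m$, and let $\zeta_k$ be the average of $\bar\xi_t$ over block $k$. Then

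$$
h_k=\nabla f(y_k)+\varepsilon_k,\qquad\varepsilon_k=\zeta_k+r_k-r_{k-1}.
$$

By Lemma 4, the bound (2), and $\mathbb E\|\zeta_k\|^2\le\sigma^2/(nm)$,

$$
\Sigma:=\sum_{k=0}^N\mathbb E\|r_k\|^2+\sum_{k=1}^N\mathbb E\|\zeta_k\|^2\le\mathbb E\|r_0\|^2+\frac{36T\kappa^2}{m^3}+\frac{3N\sigma^2}{nm}.\tag{5}
$$

**Lemma 5.** *For convex $f$ and $\eta\le1/L$,*

$$
\mathbb Ef(w_N)-f^\star\le\frac{16\,\mathbb E\|z_0-x^\star\|^2}{\eta N^2}+15\eta\Sigma .
$$

**Proof.** Put $a_k=\eta k/8$, $A_k=\sum_{j\le k}a_j=\eta k(k+1)/16$, and $Z_k=z_k-x^\star$. Then $A_ky_k=A_{k-1}w_{k-1}+a_kz_{k-1}$ and $a_k^2\le\eta A_k/4$. Convexity gives

$$
A_k(f(y_k)-f^\star)-A_{k-1}(f(w_{k-1})-f^\star)\le a_k\langle\nabla f(y_k),Z_{k-1}\rangle.
$$

Smoothness and Young's inequality give

$$
f(w_k)\le f(y_k)-\tfrac\eta2\|h_k\|^2+\eta\langle\varepsilon_k,h_k\rangle\le f(y_k)-\tfrac\eta4\|h_k\|^2+\eta\|\varepsilon_k\|^2 .
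$$

Let $\Psi_k=A_k(f(w_k)-f^\star)+\frac12\|Z_k\|^2$. Expanding $Z_k=Z_{k-1}-a_kh_k$, we obtain

$$
\Psi_k-\Psi_{k-1}\le-\tfrac12a_k^2\|h_k\|^2+\eta A_k\|\varepsilon_k\|^2-a_k\langle\varepsilon_k,Z_{k-1}\rangle.\tag{6}
$$

Since $Z_{k-1}$ is determined before block $k$, we have $\mathbb E\langle\zeta_k,Z_{k-1}\rangle=0$. For $K\le N$, summation by parts gives

$$
\sum_{k=1}^Ka_k\langle r_{k-1}-r_k,Z_{k-1}\rangle=a_1\sum_{k=0}^{K-1}\langle r_k,Z_k\rangle-a_K\langle r_K,Z_K\rangle-\sum_{k=1}^Ka_k^2\langle r_k,h_k\rangle .
$$

Let $\bar\Psi=\max_{k\le N}\mathbb E\Psi_k$. It is finite because $\Sigma<\infty$ and $\nabla f$ is Lipschitz. Since $\mathbb E\|Z_k\|^2\le2\bar\Psi$, the first two terms on the right have total expectation at most

$$
2a_N\sqrt{2\bar\Psi\Sigma}\le\bar\Psi/2+4a_N^2\Sigma.
$$

The last term is at most $\frac12\sum_ka_k^2(\|h_k\|^2+\|r_k\|^2)$. Also $\sum_k\mathbb E\|\varepsilon_k\|^2\le6\Sigma$. Summing (6) and maximizing over $K$ therefore yields

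$$
\bar\Psi\le\mathbb E\Psi_0+6\eta A_N\Sigma+\tfrac92a_N^2\Sigma+\tfrac12\bar\Psi .
$$

Thus $\bar\Psi\le\mathbb E\|Z_0\|^2+15\eta A_N\Sigma$. Divide by $A_N\ge\eta N^2/16$. ∎

**Proof of Theorem 2.** *(i)* Let $\theta=LRT/\kappa$. The claimed compression term is $LR^2\theta^{-4/5}$. If $\theta\le1$, it suffices to output $x_0$.

Otherwise take $N=\min\{T,\lceil\theta^{2/5}\rceil\}$ and $m=\lfloor T/N\rfloor\ge T/(2N)$, and ignore any leftover iterations. As $r_0=0$, (5) gives

$$
\Sigma\le\Sigma':=\frac{288\kappa^2N^3}{T^2}+\frac{6\sigma^2N^2}{nT}.
$$

With $\eta=\min\{1/L,R/(N\sqrt{\Sigma'})\}$, Lemma 5 gives

$$
\mathbb Ef(w_N)-f^\star\lesssim\frac{LR^2}{N^2}+\frac{\kappa R\sqrt N}T+\frac{\sigma R}{\sqrt{nT}}.
$$

The first two terms are $O(LR^2/T^2+LR^2\theta^{-4/5})$.

*(ii)* Take $\eta=1/L$, $N=\lceil23\sqrt Q\rceil$, and $J=\lfloor T/(2N)\rfloor$. Run $J$ stages, restarting between them, with block length

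$$
m_s=\lceil2^{s-J}T/(4N)\rceil
$$

in stage $s$. They use at most $NJ+T/2\le T$ iterations.

In the first stage $r_0=0$. In a later stage $m_{s-1}\le m_s\le2m_{s-1}$, so Lemma 4 applied to the preceding block gives $\mathbb E\|r_0\|^2\le72T\kappa^2/m_s^3+2\sigma^2/(nm_s)$. By (5), stage $s$ therefore has

$$
\Sigma_s\lesssim8^{J-s}\Big(\frac{\kappa^2N^3}{T^2}+\frac{\sigma^2N^2}{nT}\Big).
$$

Let $P_s$ be the expected suboptimality after stage $s$. Strong convexity and Lemma 5 give

$$
P_s\le\frac{32Q}{N^2}P_{s-1}+\frac{15\Sigma_s}L\le\frac{P_{s-1}}{16}+\frac{15\Sigma_s}L.
$$

Unrolling this recurrence yields

$$
P_J\lesssim16^{-J}P_0+\frac{\kappa^2N^3}{LT^2}+\frac{\sigma^2N^2}{LnT}.
$$

Substituting $N$ and $J$ proves the bound. ∎

#### B.4.3 Plain EF-SGD

**Proof of Proposition 1.** We give two instances.

First use the identity compressor and $f(x)=\frac\nu2(x-R)^2$, where $\nu=\min\{L,1/(2\gamma T)\}$. Then $x_t\le\gamma\nu Rt\le R/2$, so $f(\bar x)-f^\star\ge\nu R^2/8$.

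Next let $\mathcal C$ round to a nearest multiple of $2\kappa$. Put $h=2\gamma\kappa$ and $a=\min\{R,h/2\}$. Let $f'(x)=L(x-a)$ for $x\ge a$, and $f'(x)=\frac L3(x-a)$ for $x\le a$. The iterate $x_t$ is a multiple of $h$ within $h/2$ of $\tilde x_t=-\gamma\sum_{s<t}f'(x_s)$.

By induction, $\tilde x_t\in[0,h]$, and hence $x_t\in\{0,h\}$. Indeed, if $x_t=0$, then $\tilde x_t\le h/2$ and it increases by at most $h/2$. If $x_t=h$, then $\tilde x_t\ge h/2$ and it decreases by at most $h/2$.

Let $\pi$ be the fraction of $x_0,\dots,x_T$ equal to $h$. From $\tilde x_{T+1}\ge0$ we get $\pi(h-a)\le a/3$. So $\bar x=\pi h\le2a/3$ and $f(\bar x)-f^\star\ge La^2/54$.

If $\nu=L$ or $a=R$, one of the two errors is of order $LR^2$. Otherwise, the larger is at least a constant times

$$
\Big(\frac{R^2}{\gamma T}\Big)^{2/3}(L\gamma^2\kappa^2)^{1/3}=\Big(\frac{L\kappa^2R^4}{T^2}\Big)^{1/3}.\qquad∎
$$
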